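# Online Linear Prediction at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online linear prediction depend on the scale of the weights and features, even when the responses are bounded. In this paper we determine the true dependence. For any weight set containing zero and any feature set closed under shrinking, the minimax regret is asymptotically twice the packing entropy of the weights under *relative* error. This holds for scales up to nearly exponential in the horizon $T$. For non-negative regression and metric learning, the entropy is given by integrals of the Burg and LogDet potentials, and we obtain exact leading constants. Non-negative regression needs no bound on the scale at all: its minimax regret in dimension $d$ is asymptotically $3d\ln T$. Among semialgebraic cones, sublinear regret without a scale bound is possible exactly for the polyhedral ones, which excludes metric learning.

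## 1. Introduction

Online linear prediction is a game of $T$ rounds. In each round a player sees features $x_t\in\mathbb R^d$, predicts $\hat y_t$, learns a response $y_t\in[-1,1]$, and pays $(\hat y_t-y_t)^2$. The *regret* compares the total payment with that of the best weight vector $w$ in a given set. Standard guarantees depend on the *scale* $\kappa$, an upper bound on $|w^Tx|$ over all allowed weights and features. The scale can be enormous although every relevant prediction is small, for instance when features are measured in unrelated units.

Kulis & Bartlett (2010) studied implicit updates for this game, using the Burg potential for non-negative regression and the LogDet potential for metric learning. Empirical robustness to scaling was one of their motivations, but their $O(\sqrt T)$ bounds grow polynomially with the scale. Time-varying quadratic potentials give regret $d\ln T+2d\ln\kappa+O(1)$ (Azoury & Warmuth, 2001; Vovk, 2001), and make no use of positivity. This leaves two questions. How robust to scale can a predictor be? And do the Burg and LogDet potentials capture something that quadratic potentials miss?

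We answer both by computing the minimax regret. Our main contributions, stated for fixed $d$, are as follows:

- We give one formula for the minimax regret over general weight and feature sets. It is exact to first order, up to an additive $O(\ln\ln T)$, whenever $\ln\kappa=o(T/\ln T)$.
- For non-negative weights and features, the minimax regret is $d\ln T+2d\ln\min\{\ln\kappa,T\}+O(\ln\ln T)$ at every scale, including $\kappa=\infty$. A polynomial-time method achieves $O(d^2\ln(dT))$ with no scale bound.
- For $n\times n$ metric learning, the leading terms are $\frac{n(n+1)}2\ln T+\lfloor n^2/4\rfloor\ln\kappa$. For signed features with $d\ge2$, they are $d\ln T+2(d-1)\ln\kappa$.
- With no scale bound, prediction over a semialgebraic cone has regret $3d\ln T+O(\ln\ln T)$ if the cone is polyhedral, and at least $T/4$ otherwise.

## 2. Online Linear Prediction: Background and Related Work

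We first collect the tools we need, then define the problem and review what is known.

### 2.1. Mathematical Background

A convex cone $K$ is *proper* if it is closed, has nonempty interior, and contains no line. Its dual is $K^*=\{x: w^Tx\ge0\ \text{for all } w\in K\}$. The Burg potential is $-\sum_i\ln w(i)$, and the LogDet potential is $-\ln\det W$.

We use two standard results for responses in $[-1,1]$ (Vovk, 2001). First, consider experts whose predictions are available before the player predicts, and a prior $\pi$ over them. The *aggregating algorithm* guarantees, for every distribution $Q$ over the experts,

$$\sum_t(\hat y_t-y_t)^2\le \mathbb E_Q[\text{total loss of the expert}]+2\,\mathrm{KL}(Q\|\pi).\tag{1}$$

Second, if $\|x_t\|_\infty\le X$, the *Vovk–Azoury–Warmuth* (VAW) forecaster with parameter $\lambda>0$ takes $O(d^2)$ time per round. Its regret against any $u$ is at most

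$$\lambda\|u\|_2^2+d\ln(1+TX^2/\lambda).\tag{2}$$

### 2.2. Problem Formulation

Let $F$ be the set of weights and $\mathcal X$ the set of features. Write $L(w)=\sum_t(w^Tx_t-y_t)^2$ and

$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{w\in F}L(w).$$

The minimax regret $V_T$ is the infimum over forecasters of the supremum of $R_T$ over sequences. As with VAW, and unlike in Kulis & Bartlett (2010), the player sees $x_t$ before predicting and need not commit to a weight vector. By convexity, randomization does not help.

Except in Section 4.3, we assume the following:

- $\mathcal X$ is compact, spans $\mathbb R^d$, and is closed under multiplication by scalars in $[0,1]$.
- $0\in F$, and $|w^Tx|\le\kappa$ on $F\times\mathcal X$, where $\kappa\ge3$.

Neither set has to be convex. Constants in $O(\cdot)$ may depend on the dimension and on a fixed norm, body or cone, but never on $\kappa$ or $T$.

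Since $L(0)\le T$, upper bounds need only consider comparators $u$ with $L(u)\le T$. By the triangle inequality, these satisfy

$$\sum_t(u^Tx_t)^2\le4T.\tag{3}$$

### 2.3. Existing Bounds

Vovk (2001) showed that the coefficient $d$ of $\ln T$ in (2) is optimal. Gerchinovitz & Yu (2014) studied the dependence on the radius of an $\ell_1$ ball. Rakhlin & Sridharan (2014) characterized rates for bounded function classes through sequential entropy. These results do not give the leading dependence on large scales.

Scale-invariant algorithms with $\sqrt T$-type guarantees appear in Kotłowski (2017), Kempka et al. (2019), and Mhammedi & Koolen (2020). The logarithmic bounds of Gerchinovitz (2013) and Mayo et al. (2022) adapt to the scale but still grow with it.

If all features are known in advance, $O(d\ln T)$ regret is possible with no scale bound (Bartlett et al., 2015; Gaillard et al., 2019). Gaillard et al. asked whether such *doubly uniform* regret is possible when features arrive sequentially. For unrestricted signed regression, Chen et al. (2026) obtain logarithmic regret when $d=1$ and rule out sublinear regret when $d\ge2$.

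Several of our tools are classical. Applying (1) to a distribution centered at the comparator follows Kakade & Ng (2004). Lower bounds through mutual information and packings follow Yang & Barron (1999). Our adversary uses barycentric spanners (Awerbuch & Kleinberg, 2008), and its successive magnification resembles the feedback code of Schalkwijk & Kailath (1966). On cones, the balls defined below are essentially those of Thompson's metric (Thompson, 1963).

## 3. Minimax Regret and Relative Error

For a weight vector $w$, put $a_w(x)=1+|w^Tx|$ and

$$B(w,\epsilon)=\{v\in\mathbb R^d:\ |(v-w)^Tx|\le\epsilon\,a_w(x)\ \text{ for all }x\in\mathcal X\}.$$

This is a convex body, symmetric about $w$, with volume $\epsilon^d\,\mathrm{vol}\,B(w,1)$. Let $H(\epsilon)$ be the logarithm of the largest number of pairwise disjoint balls $B(w,\epsilon)$ with centers in $F$. We will show that $V_T$ is essentially $2H(T^{-1/2})$.

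### 3.1. Motivation

Two observations suggest this definition.

**Relative precision is sufficient.** By (3), a good comparator has predictions of constant mean square. A mean-zero relative perturbation of size $T^{-1/2}$ therefore adds only a constant to its loss, however large its weights are.

**Relative precision is necessary.** An adversary can make the player pay for learning a hidden $w$, provided that $w^Tx_t$ stays small. It must not reveal $w$ through its choice of features. We will see that it can start with tiny features and enlarge them using only past responses, until $w$ is known to small relative error.

The balls change shape with their centers, but they obey the usual volume comparisons.

**Lemma 3.1.** *Let $0<\epsilon_0\le\epsilon\le1/2$.*

*(a) If $B(u,\epsilon)$ meets $B(c,\epsilon)$, then $B(u,\epsilon)\subseteq B(c,7\epsilon)$ and $\mathrm{vol}\,B(c,7\epsilon)\le21^d\,\mathrm{vol}\,B(u,\epsilon)$.*

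*(b) $H(\epsilon_0)\le H(\epsilon)+d\ln(21\epsilon/\epsilon_0)$.*

The proof is given in the appendix.

### 3.2. Computing the Predictions

Set $\epsilon=T^{-1/2}$ and take a largest disjoint family of balls $B(c,\epsilon)$ with centers in $F$. Define a prior $\pi$ by choosing a center $c$ uniformly, and then a uniform point of $B(c,7\epsilon)$. The forecaster runs the aggregating algorithm on linear predictors with this prior.

**Theorem 3.2.** *For $T\ge4$, this forecaster has $R_T\le2H(T^{-1/2})+7d+9$.*

*Proof.* Fix $u\in F$ with $L(u)\le T$, and let $Q$ be uniform on $B(u,\epsilon)$. By maximality, this ball meets a ball of the family. Lemma 3.1(a) then gives $\mathrm{KL}(Q\|\pi)\le H(\epsilon)+d\ln21$. Since $Q$ has mean $u$,

$$\mathbb E_QL(w)=L(u)+\sum_t\mathbb E_Q\big((w-u)^Tx_t\big)^2\le L(u)+\epsilon^2\sum_ta_u(x_t)^2.$$

By (3), the last sum is at most $(\sqrt T+2\sqrt T)^2=9T$. Now apply (1). □

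### 3.3. A Stepwise Lemma and the Matching Lower Bound

The adversary maintains a function $g$ that bounds $a_w$ from above. The next lemma uses such a bound to estimate $w$ while keeping all its predictions small. Fix $\beta\in(0,1/2]$, assume $T\ge4$, and write

$$A=d^3\beta^{-2}\ln(2dT^2),\qquad J=\lceil\log_2(1+\kappa)\rceil\ge2.$$

**Lemma 3.3.** ***[Stepwise Lemma]*** *Let $g:\mathcal X\to[1,\infty)$ be continuous and let $0<\delta\le1$. There is a block of at most $3A/\delta^2$ features from $\mathcal X$, and an estimator $\hat w$ computed from their responses, such that the following hold for every $w$ with $a_w\le g$.*

*(a) Each feature $x$ in the block satisfies $|w^Tx|\le\beta$.*

*(b) If the responses are independent signs with means $w^Tx$, then with probability at least $1-T^{-2}$,*

$$|(\hat w-w)^Tx|\le\delta\,g(x)\quad\text{for all }x\in\mathcal X.$$

*Proof.* The set $\{x/g(x):x\in\mathcal X\}$ is compact and spans $\mathbb R^d$. Choose $z_1,\dots,z_d$ in it to maximize $|\det(z_1,\dots,z_d)|$. By Cramer's rule, every $x/g(x)$ is a combination of the $z_i$ with coefficients in $[-1,1]$.

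Present each $\beta z_i$ exactly $m=\lceil2A/(d\delta^2)\rceil\le3A/(d\delta^2)$ times. These vectors lie in $\mathcal X$ because $\beta/g\le1$. They satisfy (a) because $|w^Tx|\le g(x)$.

Define $\hat w$ by setting $\beta\hat w^Tz_i$ equal to the average response to $\beta z_i$. Hoeffding's inequality gives

$$\Pr\big(|(\hat w-w)^Tz_i|>\delta/d\big)\le2\exp\Big(-\frac{m\beta^2\delta^2}{2d^2}\Big)\le\frac1{dT^2}.$$

A union bound over $i$, followed by expanding $x/g(x)$ in the $z_i$, proves (b). □

Iterating the lemma forgets the initial scale at a geometric rate. This is why the lower bound needs a horizon only logarithmic in $\kappa$.

**Theorem 3.4.** *If $T\ge108AJ$, then*

$$V_T\ge2(1-2\beta^2)\,H(T^{-1/2})-d\ln(24000A)-3.$$

*Proof.* Let $\epsilon=\sqrt{54A/T}\le1/2$. Draw $w$ uniformly from the centers of a largest disjoint family of radius $\epsilon$. At time $t$, let $\mu_t$ be $w^Tx_t$ clipped to $[-\beta,\beta]$, and let $y_t$ be a fresh random sign with mean $\mu_t$. The features will be functions of past responses alone.

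*The features.* Start with $g_0=1+\kappa$. For $k=0,\dots,J-1$, run the block of Lemma 3.3 with $g=g_k$ and $\delta=1/4$. Call the estimate $\hat w_k$, and set

$$g_{k+1}=a_{\hat w_k}+g_k/4.$$

This function is continuous and at least 1 for all responses, so the construction is always defined.

Call a block successful if the inequality in Lemma 3.3(b) holds. If $a_w\le g_k$, no clipping occurs in block $k$, and the block succeeds with conditional probability at least $1-T^{-2}$. Success gives $|a_{\hat w_k}-a_w|\le g_k/4$, and hence

$$a_w\le g_{k+1}\le a_w+g_k/2.$$

After $J$ successes, $a_w\le g_J\le2a_w+2^{-J}(1+\kappa)\le3a_w$.

Run one more block with $g=g_J$ and $\delta=\epsilon/3$, and use $x_t=0$ in any remaining rounds. The blocks take at most $48AJ+27A/\epsilon^2\le T$ rounds. With probability at least $1-1/T$, all of them succeed. In that case no clipping ever occurs, and the last estimate lies in $B(w,\epsilon)$, which identifies $w$. Fano's inequality gives

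$$I(w;y_1,\dots,y_T)\ge(1-1/T)H(\epsilon)-\ln2.\tag{4}$$

*The player's loss.* Let $\bar\mu_t=\mathbb E[\mu_t\mid y_{<t}]$. For any forecaster,

$$\mathbb E\big[(\hat y_t-y_t)^2-(\mu_t-y_t)^2\big]=\mathbb E(\hat y_t-\mu_t)^2\ge\mathbb E(\bar\mu_t-\mu_t)^2.$$

The negative entropy of a sign with mean $\mu$ has second derivative $1/(1-\mu^2)$. So the KL divergence between signs with means $\mu,\mu'\in[-\beta,\beta]$ is at most $(\mu-\mu')^2/(2(1-\beta^2))$. Therefore

$$\mathbb E(\bar\mu_t-\mu_t)^2\ge2(1-\beta^2)\,I(w;y_t\mid y_{<t}).\tag{5}$$

*The comparator's loss.* If all blocks succeed, then $L(w)=\sum_t(\mu_t-y_t)^2$. Otherwise we use $L(0)=T$. Thus

$$\mathbb E\inf_FL\le\mathbb E\sum_t(\mu_t-y_t)^2+1.$$

Sum (5) over $t$, and apply the chain rule and (4). Since $1/T\le\beta^2$, we obtain $\mathbb E R_T\ge2(1-2\beta^2)H(\epsilon)-3$. Finally, Lemma 3.1(b) gives $H(\epsilon)\ge H(T^{-1/2})-d\ln(21\sqrt{54A})$, and $21^2\cdot54<24000$. □

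The two bounds combine into our main result.

**Theorem 3.5.** *Fix $d$, and let $F$ and $\mathcal X$ vary arbitrarily with $T$, subject to the assumptions of Section 2.2. If $\ln\kappa=o(T/\ln T)$, then*

$$V_T=(2+o(1))\,H(T^{-1/2})+O(\ln\ln T).$$

*If $\ln\kappa\le T/\ln^2T$, the $o(1)$ term is $O(1/\ln T)$.*

*Proof.* Take $\beta^2=\max\{1/\ln T,\ 108d^3J\ln(2dT^2)/T\}$. Then $\beta\to0$, $T\ge108AJ$, and $A=O(\ln^2T)$. Under the stronger assumption, $\beta^2=O(1/\ln T)$. Apply Theorems 3.2 and 3.4. □

The range of $\ln\kappa$ cannot be extended by more than a logarithmic factor. Predicting zero gives $V_T\le T$, whereas $H$ can grow linearly in $\ln\kappa$, as we now show.

## 4. Special Cases

We now evaluate the entropy by expressing it through a potential function. We then remove the scale bound altogether.

### 4.1. From Entropies to Potentials

**Lemma 4.1.** *Let $F$ be measurable, and let $F^+$ be a measurable set containing $B(u,1/2)$ for all $u\in F$. Suppose that*

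$$C^{-1}\le e^{\phi(v)}\,\mathrm{vol}\,B(u,1)\le C\qquad\text{for all }u\in F,\ v\in B(u,1/2).$$

*Then, for $\epsilon\le1/14$,*

$$C^{-1}(7\epsilon)^{-d}\int_Fe^\phi\ \le\ e^{H(\epsilon)}\ \le\ C\epsilon^{-d}\int_{F^+}e^\phi.$$

*Proof.* For $u\in F$ and $r\le1/2$, the integral of $e^\phi$ over $B(u,r)$ lies between $r^d/C$ and $Cr^d$. The balls of a largest disjoint family lie in $F^+$, which gives the upper bound. Their sevenfold enlargements cover $F$ by Lemma 3.1(a), which gives the lower bound. □

When the two integrals are comparable, the leading terms of the minimax regret are therefore

$$d\ln T+2\ln\int_Fe^{\phi}.$$

The potential also supplies a forecaster. With the prior proportional to $e^\phi$ on $F^+$, the proof of Theorem 3.2 gives $R_T\le d\ln T+2\ln(C\int_{F^+}e^\phi)+9$.

### 4.2. Linear Prediction Examples

**Signed Features:** Let $\mathcal X$ be the unit ball of a norm, and let $\|\cdot\|$ be the dual norm. Let $F=\kappa F_1$, where $F_1$ is a fixed convex body that contains 0 and lies in the dual unit ball. Comparing support functions shows that $B(w,1)-w$ is the sum of the dual unit ball and the segment $[-w,w]$. Its volume is of order $1+\|w\|$.

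Lemma 4.1 thus applies with $\phi(w)=-\ln(1+\|w\|)$ and with $F^+$ a ball of radius $2\kappa$. For $d\ge2$, both integrals are of order $\kappa^{d-1}$. In the range of Theorem 3.5,

$$V_T=(1+o(1))\big(d\ln T+2(d-1)\ln\kappa\big).$$

Even in the classical setting, the coefficient $2d$ given by (2) is not optimal.

**Non-negative Regression and the Burg Potential:** Let $\mathcal X=\{x\ge0:\|x\|_1\le1\}$ and $F=[0,\kappa]^d$. For $w\in F$, the ball $B(w,\epsilon)$ is the box

$$|v(i)-w(i)|\le\epsilon(1+w(i)),\qquad i=1,\dots,d.$$

Necessity follows by testing coordinate vectors, and sufficiency by summing with weights $x(i)$.

Lemma 4.1 applies with the shifted Burg potential $\phi(w)=-\sum_i\ln(1+w(i))$ and with $F^+=\{w:\frac12\le1+w(i)\le\frac32(1+\kappa)\}$. The two integrals are $\ln^d(1+\kappa)$ and $\ln^d(3+3\kappa)$. For $\ln\kappa\le T/\ln^2T$, we get

$$V_T=d\ln T+2d\ln\ln\kappa+O(\ln\ln T).\tag{6}$$

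The dependence on the scale is exponentially smaller than in (2). The first example shows that non-negative weights alone would not give this improvement. The features must be non-negative too.

### 4.3. Logarithmic Regret with No Scale Bound

The Burg prior has infinite mass when $\kappa=\infty$. However, each feature can visit only $T$ scales during the game. We can therefore describe a weight by the time at which it first matters and by its size relative to the data at that time.

**Theorem 4.2.** *For $F=\mathcal X=\mathbb R_+^d$, there is a forecaster with*

$$R_T\le3d\ln(T+1)+2d\ln\big(2\ln(6dT)\big)+4.$$

*Proof.* Put $S_t(i)=(\sum_{s\le t}x_s(i)^2)^{1/2}$, $\theta=1/(d\sqrt T)$, and $\Lambda=\ln(6dT)$. An expert consists of times $\tau_i\in\{1,\dots,T+1\}$ and numbers $c_i\in[\theta/2,3\sqrt T]$. It predicts

$$\sum_{i:\tau_i\le t}c_i\,x_t(i)/S_{\tau_i}(i),$$

omitting terms with zero denominator. This prediction is available at time $t$. Under the prior, all parameters are independent, $\tau_i$ is uniform, and $c_i$ has density $1/(\Lambda c_i)$.

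Fix $u\ge0$ with $L(u)\le T$. Non-negativity and (3) give

$$\sum_iu(i)^2S_T(i)^2\le\sum_t(u^Tx_t)^2\le4T.\tag{7}$$

Let $\tau_i$ be the first time that $u(i)S_t(i)\ge\theta$, or $T+1$ if there is none. Define $p_t=\sum_{i:\tau_i\le t}u(i)x_t(i)$. The sequences $(p_t)$ and $(u^Tx_t)$ are within Euclidean distance $d\theta=T^{-1/2}$, so

$$\sum_t(p_t-y_t)^2\le\big(\sqrt{L(u)}+T^{-1/2}\big)^2\le L(u)+3.\tag{8}$$

Let $Q$ fix these times, and put $\epsilon=1/(2\sqrt T)$. If $\tau_i\le T$, let $Q$ draw $c_i$ uniformly between $(1-\epsilon)u(i)S_{\tau_i}(i)$ and $(1+\epsilon)u(i)S_{\tau_i}(i)$. This interval is in the allowed range by (7). Draw the other $c_i$ from the prior.

Under $Q$, the prediction has mean $p_t$ and differs from it by at most $\epsilon p_t$. The expected loss is therefore at most $L(u)+3+4T\epsilon^2=L(u)+4$. Each coordinate contributes at most $\ln(T+1)+\ln(2\Lambda\sqrt T)$ to $\mathrm{KL}(Q\|\pi)$. Apply (1). □

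The minimax regret in (6) is nondecreasing in $\kappa$, and it reaches $3d\ln T-O(\ln\ln T)$ at $\ln\kappa=T/\ln^2T$. Together with Theorem 4.2, this determines non-negative regression at all scales $3\le\kappa\le\infty$:

$$V_T=d\ln T+2d\ln\min\{\ln\kappa,T\}+O(\ln\ln T).$$

Dropping all scale assumptions thus costs an asymptotic factor of exactly three.

The forecasters above integrate against priors that are not log-concave, and we do not claim that they are efficient in high dimension. Polynomial time is possible at the cost of another factor of $d$ in the regret.

**Theorem 4.3.** *For $F=\mathcal X=\mathbb R_+^d$ and $T\ge2$, there is a forecaster using $O(d^2T)$ operations per round with $R_T=O(d^2\ln(dT))$. Here the constants are absolute.*

The proof is in the appendix. We do not know whether the extra factor is necessary.

Next we ask which other cones can be learned without a scale bound. The obstruction is an unending binary search.

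**Lemma 4.4.** *Suppose $F$ contains an uncountable set $E$ such that, for any two distinct points of $E$, some $x\in\mathcal X$ has inner product 0 with one and 1 with the other. Then $V_T\ge T/4$.*

*Proof.* Fix $\delta>0$. The adversary maintains an uncountable subset $E'$ of $E$. All but countably many points of $E'$ are condensation points, meaning that each of their neighborhoods contains uncountably many points of $E'$.

Choose two such points and present a feature $x_t$ with inner products 0 and 1 on them. Choose $y_t\in\{0,1\}$ at distance at least $1/2$ from the prediction. Then keep only the points of $E'$ with $|w^Tx_t-y_t|<\delta$, of which there are uncountably many.

The player loses at least $T/4$, while any surviving point loses at most $\delta^2T$. Let $\delta\to0$. □

**Theorem 4.5.** *Let $K\subset\mathbb R^d$ be a proper semialgebraic cone, and let $F=K$ and $\mathcal X=K^*$. If $K$ is polyhedral, then $V_T=3d\ln T+O(\ln\ln T)$. Otherwise $V_T\ge T/4$ for every $T$.*

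We prove this in the appendix.

## 5. Application: Online Metric Learning

In online metric learning, the player receives the difference $z_t\in\mathbb R^n$ of two points and predicts their target squared distance. A comparator is a positive semidefinite matrix $W$, which predicts $z_t^TWz_t$. Kulis & Bartlett (2010) treat this as the matrix analogue of non-negative regression. The optimal potentials are indeed analogous, but the two problems respond to scale very differently.

Take $\mathcal X=\{zz^T:\|z\|_2\le1\}$ and $F=\{W:0\preceq W\preceq\kappa I\}$, with the trace inner product. The dimension is $d=n(n+1)/2$.

**Theorem 5.1.** *Fix $n\ge2$. If $\ln\kappa=o(T/\ln T)$, then*

$$V_T=(1+o(1))\Big(\frac{n(n+1)}2\ln T+\Big\lfloor\frac{n^2}4\Big\rfloor\ln\kappa\Big).$$

*This is attained by aggregation with a prior density proportional to $\det(I+W)^{-(n+1)/2}$. With no bounds on $z_t$ or $W$, we have $V_T\ge T/4$.*

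*Proof.* For $W\succeq0$, the ball $B(W,\epsilon)$ consists of the symmetric matrices $W'$ with

$$-\epsilon(I+W)\preceq W'-W\preceq\epsilon(I+W).$$

The map $Y\mapsto PYP^T$ on symmetric matrices scales volume by $|\det P|^{n+1}$. Hence $\mathrm{vol}\,B(W,1)$ is proportional to $\det(I+W)^{(n+1)/2}$. Lemma 4.1 applies with

$$\phi(W)=-\tfrac{n+1}2\ln\det(I+W),\qquad F^+=\{W:\tfrac12I\preceq I+W\preceq\tfrac32(1+\kappa)I\}.$$

In terms of the eigenvalues $\lambda_i$ of $I+W$, Lebesgue measure has density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. Substitute $\lambda_i=e^{s_i}$ and translate the $s_i$. Both integrals become constant multiples of

$$Z(\ell)=\int_{[0,\ell]^n}\prod_{i<j}2\sinh\frac{|s_i-s_j|}2\,ds,$$

with $\ell=\ln(1+\kappa)$ for $F$ and $\ell=\ln(3+3\kappa)$ for $F^+$. In both cases $\ell>1$.

Let $q=\lfloor n^2/4\rfloor$. After sorting the $s_i$, the $k$th gap is counted $k(n-k)\le q$ times in $\sum_{i<j}|s_i-s_j|$. Since $2\sinh(s/2)\le e^{s/2}$, we get $Z(\ell)\le\ell^ne^{q\ell/2}$.

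For a lower bound, restrict $\lfloor n/2\rfloor$ variables to $[0,1/3]$ and the others to $[\ell-1/3,\ell]$. Each of the $q$ pairs across the groups contributes at least a constant times $e^{\ell/2}$. The pairs within the groups integrate to a positive constant. Therefore

$$2H(T^{-1/2})=d\ln T+q\ln\kappa+O(1+\ln\ln\kappa).$$

Theorem 3.5 and the remark after Lemma 4.1 give the first two claims.

For the last claim, apply Lemma 4.4 to the matrices $vv^T$, where $v$ ranges over unit vectors in a fixed plane. For two distinct such matrices, choose $z$ in the plane, orthogonal to the first vector and with inner product 1 with the second. □

By comparison, (2) gives the coefficient $n(n+1)$ for $\ln\kappa$, which is more than four times the true value.

The calculation also locates the difficulty. The unknown eigenvalues contribute only $O(\ln\ln\kappa)$, and the $\ln\kappa$ term comes from the unknown eigenvectors. Accordingly, diagonal metrics, and non-negative combinations of any fixed finite list of metrics, can be learned with no scale bound by Theorem 4.2.

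## Appendix: Proofs

**Proof: [Lemma 3.1]** Let $v$ lie in both balls. Then $|a_v-a_u|\le\epsilon a_u$ and $|a_v-a_c|\le\epsilon a_c$, so $a_u\le3a_c$ and $a_c\le3a_u$. For $w\in B(u,\epsilon)$, the triangle inequality through $u$ and $v$ gives

$$|(w-c)^Tx|\le2\epsilon a_u(x)+\epsilon a_c(x)\le7\epsilon a_c(x).$$

Also, $B(c,7\epsilon)-c\subseteq B(u,21\epsilon)-u$. This proves (a).

For (b), take a largest disjoint family of balls $B(c,\epsilon)$. For each $u\in F$, the ball $B(u,\epsilon)$ meets one of them. By (a), $B(u,\epsilon_0)$ lies in the corresponding $B(c,7\epsilon)$ and fills at least a fraction $(\epsilon_0/(21\epsilon))^d$ of it. So at most $(21\epsilon/\epsilon_0)^d$ disjoint balls of radius $\epsilon_0$ are assigned to each $c$. □

**Proof: [Theorem 4.3]** We use the notation from the proof of Theorem 4.2. At each time $s$, start a copy of VAW with $\lambda=1/T$. At times $t\ge s$, give it the features

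$$\min\{x_t(i)/S_s(i),\ 2dT\},$$

using 0 when $S_s(i)=0$.

We combine the copies by the standard mixture over restart times. An expert is a set of restart times containing 1, and it follows the copy started at its latest restart. Under the prior, each of the times $2,\dots,T$ is a restart independently with probability $1/T$. Experts with the same latest restart make the same prediction, so aggregation needs only one weight per copy. After each loss update, every copy passes a fraction $1/T$ of its weight to the new copy. A round takes $O(d^2T)$ operations.

Fix $u\ge0$ with $L(u)\le T$, and consider the expert that restarts at time 1 and at each $\tau_i\le T$. Its prior mass is at least $T^{-d}/e$, and it has at most $d+1$ segments.

On the segment starting at $s$, put $v(i)=u(i)S_s(i)$ if $\tau_i\le s$, and $v(i)=0$ otherwise. By (7), $\|v\|_2^2\le4T$. If $\tau_i\le s$, then $v(i)\ge\theta$, and

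$$\frac{x_t(i)}{S_s(i)}=\frac{u(i)x_t(i)}{v(i)}\le\frac{2\sqrt T}{\theta}=2dT.$$

No coordinate used by $v$ is truncated, so $v$ predicts exactly $p_t$ on this segment. Combining (1), (2), and (8),

$$R_T\le3+2(d\ln T+1)+(d+1)\big(4+d\ln(1+4d^2T^4)\big).\qquad\square$$

**Proof: [Theorem 4.5]** Suppose first that $K$ is polyhedral, with $N$ generators. By Carathéodory's theorem, each comparator is a non-negative combination of $d$ of them. For each choice of $d$ generators $r_i$, run the forecaster of Theorem 4.2 on the non-negative features $r_i^Tx_t$. Aggregating these forecasters adds at most $2d\ln N$, which proves the upper bound.

For the lower bound, choose a chain of faces

$$\{0\}=K_0\subsetneq K_1\subsetneq\dots\subsetneq K_d=K.$$

Choose $r_i\in K_i\setminus K_{i-1}$, and choose $\xi_i\in K^*$ whose zero set in $K$ is $K_{i-1}$. The matrix $M_{ij}=\xi_i^Tr_j$ is non-negative and upper triangular, with positive diagonal. In particular, $b_i=\xi_i^Tw$ are coordinates for $w$.

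Let $C=\max_i\sum_jM_{ij}/M_{jj}\ge1$. We claim that $w\in K$ whenever $b_d\ge0$ and $b_i\ge Cb_{i+1}$ for all $i<d$. Write $w=\sum_j\alpha_jr_j$, so that $M\alpha=b$. Suppose inductively that $0\le\alpha_j\le b_j/M_{jj}$ for all $j>i$. Then

$$0\le\sum_{j>i}M_{ij}\alpha_j\le Cb_{i+1}\le b_i,$$

so $0\le\alpha_i\le b_i/M_{ii}$. The case $i=d$ is immediate, and the claim follows.

Now restrict the features to the segments $[0,\xi_i]$, and the comparators to $\{w\in K:b_i\le\kappa\text{ for all }i\}$. This cannot increase $V_T$, and the restricted problem satisfies the assumptions of Section 2.2. In the coordinates $b$, its balls are the boxes of Section 4.2. Lemma 4.1 therefore applies with $\phi=-\sum_i\ln(1+b_i)$.

By the claim, the comparator set contains the region where $b_d\ge1$, $b_i\ge Cb_{i+1}$ and $b_1\le\kappa$. In the variables $\ln b_i$, this region is a simplex of volume $(\ln\kappa-(d-1)\ln C)^d/d!$ for large $\kappa$. The integral of $e^\phi$ over it is at least $2^{-d}$ times this volume. Taking $\ln\kappa=T/\ln^2T$ in Theorem 3.5 gives $V_T\ge3d\ln T-O(\ln\ln T)$.

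Finally, suppose $K$ is not polyhedral. Let $E$ be the set of unit vectors that span exposed rays of $K$. By the Tarski–Seidenberg theorem, $E$ is semialgebraic, so it is finite or uncountable.

The exposed points of a compact convex set are dense among its extreme points (Straszewicz's theorem; Rockafellar, 1970, Theorem 18.6). Applied to a compact base of $K$, this shows that a finite $E$ would make $K$ polyhedral. Hence $E$ is uncountable.

For distinct $p,p'\in E$, a functional in $K^*$ that exposes the ray through $p$ vanishes at $p$ and is positive at $p'$. Rescale it to equal 1 at $p'$. Lemma 4.4 now gives $V_T\ge T/4$. □
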